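# Exact Minimax Rates for Estimating the Wasserstein Distance between Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 1-Wasserstein distance is a standard tool for comparing distributions and evaluating generative models. For $\beta$-Hölder densities in dimension $d\ge3$, the distance between two density estimates recovers it at the rate $n^{-(\beta+1)/(2\beta+d)}$. The lower bound of Liang (2019) is smaller by a factor of $\log n/\log\log n$. This leaves open whether bias correction brings a logarithmic gain, as it does for the $L_1$ distance. In this work, we show that it does not. For every $\beta\ge1$, the minimax risk is exactly of order $n^{-(\beta+1)/(2\beta+d)}$, even when one of the two distributions is known to be uniform. For $0<\beta<1$, the same rate holds up to a factor of $2^{O(\log^*n)}$, which grows more slowly than every fixed iterate of the logarithm. Our proof hides one bit in the density by secret sharing across a diverging number of scales. A known smooth component of the density makes the transport problem decode this bit. We also give consequences for confidence intervals and for estimating the optimal risk of Lipschitz classifiers.

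## 1 Introduction

The 1-Wasserstein distance $W_1$ is widely used in machine learning, both as a training criterion for generative models and as a measure of the discrepancy between two populations. It usually has to be estimated from samples. See, for example, Sriperumbudur et al. (2012), Arjovsky et al. (2017), and Chewi et al. (2024).

The natural approach is to estimate the two distributions and compute the distance between the estimates. For $\beta$-Hölder densities on $[0,1]^d$ with $d\ge3$, this plug-in method has error of order $n^{-(\beta+1)/(2\beta+d)}$ (Niles-Weed and Berthet, 2022). Liang (2019) proved that no estimator can improve on it by more than a factor of $\log n/\log\log n$. Without smoothness, Niles-Weed and Rigollet (2022) obtained the lower bound $(n\log n)^{-1/d}$ against the plug-in rate $n^{-1/d}$, and raised the question of closing the gap. Logarithmic gaps also appear in the later lower bounds of Manole and Niles-Weed (2024) and Kato and Wang (2026).

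There is good reason to suspect that such a gap reflects a weakness of the plug-in method. Its error is dominated by bias, and for many nonsmooth functionals a bias correction raises the effective sample size from $n$ to $n\log n$. Examples include the $L_1$ distance between discrete distributions (Valiant and Valiant, 2011; Jiao et al., 2018) and the $L_1$ norm of a smooth signal (Han et al., 2020). The existing lower bounds for $W_1$ are derived from problems of this type and inherit their logarithms.

We prove that $W_1$ behaves differently. When $\beta\ge1$, the plug-in rate is the exact minimax rate. Thus the jackknife, extrapolation across subsample sizes, and polynomial approximation can improve at most the constant. When $0<\beta<1$, we reduce the gap to $2^{O(\log^*n)}$ but do not remove it.

Our analysis has two parts. We first construct a hierarchical transportation network whose optimal cost reveals a bit that the sample does not reveal. We then realize this network by a smooth density. Smooth densities have no atoms to serve as junctions, so rerouting mass through them incurs an additional quadratic cost. Controlling this cost at all scales is where the threshold $\beta=1$ arises.

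Section 2 introduces the model and recalls the upper bound. Section 3 presents the main results, and Section 4 describes the least favorable priors. Section 5 discusses the remaining questions. All proofs are given in the Supplementary Material.

## 2 Model setting

Fix $d\ge3$, $\beta>0$, and $L>0$. For a compactly supported function $\xi$ with integral zero, let
$$\|\xi\|_*=\sup\Big\{\int F\xi:\ F \text{ is 1-Lipschitz for the Euclidean norm}\Big\}.$$
For two densities on $[0,1]^d$, we have $W_1(p,p')=\|p-p'\|_*$.

Let $\|\cdot\|_{C^\beta}$ be the usual Hölder norm. It bounds the derivatives up to order $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of the highest ones, so $\beta=1$ corresponds to Lipschitz functions. Denote by $\mathcal P$ the class of densities $p$ on $[0,1]^d$ with $p\ge1/2$ and $\|p-1\|_{C^\beta}\le L$.

Given $n$ i.i.d. observations from each of $p$ and $p'$, the minimax risk is
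$$\mathcal R_n=\inf_{\widehat W}\sup_{p,p'\in\mathcal P}\mathbb E\,|\widehat W-W_1(p,p')|.$$
We also consider a known reference density $p_0$ with $p_0\ge3/4$ and $\|p_0-1\|_{C^\beta}\le L/2$, such as the uniform density. Let $\mathcal R_n(p_0)$ be the minimax risk for estimating $W_1(p,p_0)$ from $n$ observations of $p\in\mathcal P$. Estimators may be randomized, so $\mathcal R_n(p_0)\le\mathcal R_n$.

Throughout, we write
$$\varepsilon_n=n^{-(\beta+1)/(2\beta+d)}.$$
Logarithms are to base two, and $\log^*n$ is the number of logarithms needed to bring $n$ down to at most one.

### 2.1 Plug-in estimation

A Hölder ball is contained in a Besov ball of the same smoothness. We therefore have the following special case of Theorem 1 of Niles-Weed and Berthet (2022).

**Lemma 1** (Niles-Weed and Berthet, 2022). *There is a density estimator $\widehat p$ with $\sup_{p\in\mathcal P}\mathbb E\,W_1(\widehat p,p)\le C\varepsilon_n$, where $C$ depends only on $d,\beta,L$.*

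The triangle inequality then gives $\mathcal R_n\le2C\varepsilon_n$.

## 3 Minimax rates

### 3.1 Optimality of the plug-in rate

In this section, the positive constants $c,C,n_0$ depend only on $d,\beta,L$.

**Theorem 1.** *Assume that $d\ge3$ and $\beta\ge1$. Then for every reference density $p_0$ as above and all $n\ge n_0$,*
$$c\,\varepsilon_n\le\mathcal R_n(p_0)\le\mathcal R_n\le C\varepsilon_n .$$

Theorem 1 closes the gap in Liang (2019) for Lipschitz or smoother densities. Estimating the single number $W_1(p,p_0)$ is as hard, up to a constant, as estimating the whole density under the $W_1$ loss. A lower bound over unrestricted distributions would not imply this result, since its least favorable distributions need not have densities.

**Theorem 2.** *Assume that $d\ge3$ and $0<\beta<1$. Then for every reference density $p_0$ as above and all $n\ge n_0$,*
$$2^{-C\log^*n}\,\varepsilon_n\le\mathcal R_n(p_0)\le\mathcal R_n\le C\varepsilon_n .$$

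In particular, there is no $\beta>0$ for which an estimator gains a power of $\log n$, of $\log\log n$, or of any further fixed iterate.

### 3.2 Consequences for inference and classification

**Corollary 1.** *Under the conditions of Theorem 1, consider a confidence interval for $W_1(p,p_0)$ with coverage at least $3/4$ for all $p\in\mathcal P$. For some $p\in\mathcal P$, its length is at least $c\,\varepsilon_n$ with probability at least $1/3$.*

The next result uses the known link between $W_1$ and Lipschitz classification (Sriperumbudur et al., 2012). Let $Y=\pm1$ with equal probabilities, and let $X$ have class-conditional densities $p,p'\in\mathcal P$. Denote by $H(p,p')$ the smallest hinge risk $\mathbb E(1-YF(X))_+$ over all $(2/\sqrt d)$-Lipschitz functions $F$.

**Corollary 2.** *Under the conditions of Theorem 1, the minimax risk for estimating $H(p,p')$ from $n$ labeled examples is of order $\varepsilon_n$.*

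## 4 Multi-scale least favorable priors

### 4.1 Ports, codes, and schedules

A *port* of size $(q,k)$ is a copy of $\{0,\dots,k\}^q$, with coordinates indexed by $\mathbb Z_q$. Its elements are called *terminals*. For a symbol $y\in\mathbb Z_q$, define the signed measure $\omega_y$ on the port by
$$\langle\omega_y,F\rangle=\mathbb E\{F(U+e_y)-F(U)\},\qquad U\text{ uniform on }\{0,\dots,k-1\}^q. \tag{1}$$
It has total mass zero and $\ell_1$ norm $2/k$. Its pairing with the function $z\mapsto z_{y'}$ is $\mathbb 1\{y=y'\}$.

A *schedule* consists of powers of two $q_0,\dots,q_J\ge2$ and $2\le k_0\le\dots\le k_J$, together with a code for each level $1\le j\le J$. The code is a set $\mathcal C_j$ of words with $|\mathcal C_j|\le k_j^3$. Each word $c$ encodes a symbol $y(c)\in\mathbb Z_{q_j}$ and has entries $c_a\in\mathbb Z_{q_{j-1}}$ for $a\in\mathcal A_j$. We use two kinds of levels.

* At a *copy level*, $q_j=q_{j-1}$ and $\mathcal C_j=\mathbb Z_{q_j}$. Each word has the single entry $c=y(c)$. We set $\theta_j=0$.
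* At a *sharing level*, $\mathcal C_j=\mathbb Z_{q_j}\times\mathbb Z_{q_{j-1}}$, and $\mathcal A_j$ is the set of all maps from $\mathbb Z_{q_j}$ to $\mathbb Z_{q_{j-1}}$. The word $c=(y,y_0)$ encodes $y$ and has entries $c_a=y_0+a(y)$. We set $\theta_j=1/q_{j-1}$.

In both cases, distinct words agree on at most a fraction $\theta_j$ of their entries. At a sharing level, a uniform choice of $y_0$ makes each single entry uniform, whatever the value of $y$.

Put $m_j=k_j^8$ and define the set of *types*
$$\mathcal T_j=\mathcal A_j\times\{0,\dots,m_j-1\}^{\mathcal C_j}\times\{0,\dots,k_jm_j-1\}^{q_j}.$$
Let $s_j$ be the least power of two with $s_j\ge k_j^{12}$ and $s_j^d\ge|\mathcal T_j|$. Then $N_j=s_j^d$ is a multiple of $|\mathcal T_j|$. Finally, let
$$K_j=\prod_{i=1}^jN_i,\quad \Lambda_j=\prod_{i=1}^jm_i,\quad \alpha_j=\prod_{i=1}^j(1-\theta_i),\quad I_j=\frac{\alpha_jK_j}{\Lambda_j},\quad V_j=6k_j\Lambda_j .$$

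### 4.2 The transportation network

A *block* of level 0, also called a *leaf*, is a port of size $(q_0,k_0)$. A block of level $j\ge1$ has its own port of size $(q_j,k_j)$ and $N_j$ children. The children are blocks of level $j-1$, with equally many of each type. Thus a block of level $j$ contains $K_j$ leaves. A block of level $J$ is called a *root*.

The *nodes* of a block of level $j\ge1$ are the terminals of its own port and of its children's ports. We give each node $v$ a position $P(v)\in\mathbb R^{\mathcal C_j}$ by
$$P(v)_c=\begin{cases}w_c+r_{y(c)}+z_{c_a},& v\text{ is terminal }z\text{ of a child of type }(a,w,r),\\ m_jz_{y(c)},& v\text{ is terminal }z\text{ of the block itself.}\end{cases} \tag{2}$$
Every ordered pair of distinct nodes is an *edge* of the block, with length
$$\lambda(v,v')=\Lambda_{j-1}\max_c\,\{P(v)_c-P(v')_c\}_+ . \tag{3}$$
The coordinates in (2) lie in $[0,3k_jm_j]$, so $\lambda(v,v')\le V_j$.

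A random *state* is generated downward from a symbol given to the root. Each block with symbol $y$ independently draws a uniform word $c$ with $y(c)=y$. Its children of type $(a,w,r)$ receive the symbol $c_a$. The *charge* of the state is
$$\sigma=\sum_{\text{leaves}}\omega_{y(\text{leaf})}-I_J\,\omega_0, \tag{4}$$
where the last term lives on the port of the root and does not depend on the state.

The cost of transporting $\sigma$ is at least $K_J$ if the root symbol is 1. It is at most about $(1-\alpha_J)K_J$ if the root symbol is 0. With growing alphabets, $\alpha_J$ stays bounded away from zero, while each sharing level roughly squares the probability that the sample reveals a symbol.

### 4.3 A general lower bound

Set $N_{-1}=N_0=(2k_0)^{q_0}$, so that a port of level $j$ has at most $N_j$ terminals for every $j\ge0$. Define
$$M_j=\max(N_{j-2},N_{j-1},N_j),\qquad \Theta_j=\min\Big\{\frac{\Lambda_j^2}{K_j^{(1-\beta)_+/d}},\ \frac{K_j^{1/d}}{\Lambda_j}\Big\}.$$
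The first ratio controls the extra cost of rerouting mass through a smooth density. The second compares the physical size of a block with the lengths of its edges.

Let $C_0$ be a sufficiently large constant depending only on $d$ and $\beta$. We impose the following conditions on the schedule and a number $A\ge1$.

**Condition 1.** $M_j^{C_0}\le A\,\Theta_j$ for all $1\le j\le J$.

**Condition 2.** $\sum_{j=1}^Jk_j^{-1}\le\alpha_J/20$.

**Condition 3.** Let $\ell_0=1/A$. Let $\ell_j=N_j\ell_{j-1}$ at copy levels and $\ell_j=(N_j\ell_{j-1})^2$ at sharing levels. Then $\ell_J\le n^{-2}$ and $4K_J^{1/d}\le n^{1/(2\beta+d)}$.

**Theorem 3.** *Assume that Conditions 1–3 hold. Then there are a number $w^*$ and two priors $\Pi_0,\Pi_1$ on $\mathcal P$ such that*
$$W_1(p,p_0)\le w^*\quad\Pi_0\text{-a.s.},\qquad W_1(p,p_0)\ge w^*+c\,\alpha_J^2A^{-3}\varepsilon_n\quad\Pi_1\text{-a.s.},$$
*where $c>0$ depends only on $d,\beta,L$. The two marginal laws of $n$ observations are within total variation distance $2/n$.*

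Several ingredients have precedents. The use of two mixtures is standard (Tsybakov, 2009). For nonsmooth functionals they are usually products of moment-matched priors (Lepski et al., 1999; Cai and Low, 2011), whereas our leaves are dependent. The sharing code is a variant of the scheme of Shamir (1979). Recursive composition is used to suppress random leakage in private circuits (Ananth et al., 2018).

Translations of a high-dimensional grid, as in (2), underlie the graphs of Fischer et al. (2002). Embedding networks in three dimensions goes back to Kolmogorov and Barzdin (1967). Our smooth realization uses the transport density equation of Evans and Gangbo (1999).

## 5 Discussion

We have shown that the plug-in rate for estimating $W_1$ between smooth densities is exact when $d\ge3$ and $\beta\ge1$. The result concerns rates only, and the constant in our lower bound is very small.

Two questions remain. For $\beta<1$, our schedule has to return to a bounded alphabet $O(\log^*n)$ times, and each return costs a constant factor. We do not know whether this loss is necessary. The construction also needs a third dimension to keep different edges apart, so it does not cover the plane.

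## References

Ananth, P., Y. Ishai, and A. Sahai (2018). Private circuits: a modular approach. *CRYPTO*.

Arjovsky, M., S. Chintala, and L. Bottou (2017). Wasserstein generative adversarial networks. *ICML*.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist. 39*.

Chewi, S., J. Niles-Weed, and P. Rigollet (2024). Statistical optimal transport. arXiv:2407.18163.

Evans, L. C. and W. Gangbo (1999). Differential equations methods for the Monge–Kantorovich mass transfer problem. *Mem. Amer. Math. Soc. 137*.

Fischer, E., E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky (2002). Monotonicity testing over general poset domains. *STOC*.

Han, Y., J. Jiao, and R. Mukherjee (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields 177*.

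Jiao, J., Y. Han, and T. Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory 64*.

Kato, K. and B. Wang (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

Kolmogorov, A. N. and Y. M. Barzdin (1967). On the realization of networks in three-dimensional space. *Problemy Kibernetiki 19*.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields 113*.

Liang, T. (2019). On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324.

Manole, T. and J. Niles-Weed (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab. 34*.

Niles-Weed, J. and Q. Berthet (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist. 50*.

Niles-Weed, J. and P. Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli 28*.

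Shamir, A. (1979). How to share a secret. *Comm. ACM 22*.

Sriperumbudur, B. K., K. Fukumizu, A. Gretton, B. Schölkopf, and G. R. G. Lanckriet (2012). On the empirical estimation of integral probability metrics. *Electron. J. Stat. 6*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Valiant, G. and P. Valiant (2011). The power of linear estimators. *FOCS*.

# Supplementary Material

Section A proves the main results, using the lemmas in Section B. Below, $C$ denotes a constant that may change from line to line. It depends only on $d$ and $\beta$, and not on $C_0$. Since $M_j\ge2$, constant factors can be absorbed into $M_j^C$.

## A Proofs of main results

### A.1 Proofs of Theorems 1 and 2

The upper bounds follow from Lemma 1.

For the lower bounds, suppose that Theorem 3 provides priors with separation $\Delta$. Comparing an estimator with $w^*+\Delta/2$ gives a test whose two error probabilities sum to at least $1-2/n$. Hence $\mathcal R_n(p_0)\ge\Delta/8$ for $n\ge4$. It remains to find suitable schedules.

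**The schedules.** Let $u_1$ be a sufficiently large power of two depending only on $d,\beta,C_0$. Put
$$u_{t+1}=2u_t\quad\text{if }\beta\ge1,\qquad u_{t+1}=2^{u_t/16}\quad\text{if }\beta<1.$$
Let $T\ge1$ be the least integer with $u_{T+1}^{11}\ge2\log n$. Set $B=64$ if $\beta\ge1$ and $B=32\cdot4^T$ if $\beta<1$.

The levels are divided into $T$ stages. Stage $t$ consists of $u_t^6$ copy levels followed by $u_t$ sharing levels, all with $k_j=k^{(t)}:=Bu_t^8$. The alphabets are as follows.

* If $\beta\ge1$, then $q_0=u_1^2$. We take $q_j=u_t^2$ throughout stage $t$, except that $q_j=u_{t+1}^2$ at its last level.
* If $\beta<1$, then $q_j=2$ at level 0, at the copy levels, and at the last level of each stage. At the other levels of stage $t$, we take $q_j=u_t^2$.

Note that $|\mathcal C_j|\le4u_t^4\le k_j^3$. We set $k_0=k^{(1)}$ and $\log A=u_1^{11}\log k^{(1)}$.

In both cases,
$$u_{t+1}\le2^{u_t/16}\qquad\text{and}\qquad \log k^{(t+1)}\le u_t\log k^{(t)}. \tag{A.1}$$
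By the definition of $\mathcal T_j$, every level of stage $t$ satisfies
$$\log N_j\le Cu_t^4\log k^{(t)}. \tag{A.2}$$
This bound also holds for $N_0$ with $t=1$.

When $\beta<1$, a copy level has $|\mathcal T_j|=k_j^{34}\le k_j^{12d}$, so $s_j=k_j^{12}$. It follows from (A.1) that (A.2) extends to the copy levels of stage $t+1$. When $\beta\ge1$, the same extension holds because $u_{t+1}=2u_t$.

**Verification of Condition 1.** Level $j$ multiplies the two ratios defining $\Theta$ by $m_j^2s_j^{-(1-\beta)_+}$ and $s_j/m_j$. Both factors are at least $k_j^4$ at a copy level and at least $1/N_j$ at a sharing level.

Thus the copy levels of stage $t$ increase $\log\Theta$ by at least $4u_t^6\log k^{(t)}$. Its sharing levels decrease it by at most $Cu_t^5\log k^{(t)}$. Since $\Theta_0=1$, induction gives $\Theta_j\ge1$ for all $j$. It also gives
$$\log\Theta_j\ge3u_t^6\log k^{(t)}$$
at the sharing levels of stage $t$ and the copy levels of stage $t+1$. By (A.2), this exceeds $C_0\log M_j$. At the copy levels of the first stage, we have $C_0\log M_j\le\log A$.

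**Verification of Condition 2.** We have $\sum_jk_j^{-1}\le\sum_t2/(Bu_t^2)\le1/B$. If $\beta\ge1$, then
$$\alpha_J=\prod_t(1-u_t^{-2})^{u_t}\ge1-\sum_tu_t^{-1}\ge1/2.$$
If $\beta<1$, each stage contributes a factor of at least $\frac12(1-u_t^{-1})\ge\frac14$, so $\alpha_J\ge4^{-T}$. In both cases, $1/B\le\alpha_J/20$.

**Verification of Condition 3.** We claim that $\log(1/\ell)\ge u_t^{11}\log k^{(t)}$ at the start of stage $t$. For $t=1$, this is the definition of $A$.

By (A.2), the sum of $\log N_j$ over stage $t$ is at most $Cu_t^{10}\log k^{(t)}\le\frac12u_t^{11}\log k^{(t)}$. Each level subtracts $\log N_j$ from $\log(1/\ell)$, and each sharing level then doubles the result. At the end of the stage, (A.1) therefore gives
$$\log(1/\ell)\ge2^{u_t-1}u_t^{11}\log k^{(t)}\ge u_{t+1}^{11}\log k^{(t+1)}.$$
This proves the claim and shows that $\ell_J\le n^{-2}$.

For large $n$, the minimality of $T$ gives $u_T^{11}<2\log n$, and also $\log k^{(T)}=O(\log\log n)$. Hence
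$$\log K_J\le Cu_T^{10}\log k^{(T)}=o(\log n),$$
which establishes the second part of Condition 3.

**Conclusion.** If $\beta\ge1$, then $A$ is a constant and $\alpha_J\ge1/2$. Theorem 3 gives Theorem 1.

If $\beta<1$, then $\alpha_J^2A^{-3}\ge2^{-O(T)}$. Since $u_{t+2}\ge2^{u_t}$, we have $T=O(\log^*n)$. Theorem 3 gives Theorem 2. ∎

### A.2 Proofs of Corollaries 1 and 2

Take the priors of Section A.1, whose separation is $\Delta\ge c\,\varepsilon_n$. Under the mixture defined by $\Pi_0$, the interval meets $(-\infty,w^*]$ with probability at least $3/4$. It meets $[w^*+\Delta,\infty)$ with probability at least $3/4-2/n$. Both events occur with probability at least $1/2-2/n$, which proves Corollary 1.

For Corollary 2, observe that
$$\mathbb E(1-YF(X))_+\ge1-\tfrac12\int F(p-p'),$$
with equality when $|F|\le1$. A $(2/\sqrt d)$-Lipschitz function on $[0,1]^d$ can be shifted into $[-1,1]$ without changing the integral. Hence $H(p,p')=1-W_1(p,p')/\sqrt d$.

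A labeled sample can be simulated from two samples of size $n$, so Theorem 1 gives the lower bound. Each class has at least $n/4$ examples with probability at least $1-2e^{-n/8}$, so Lemma 1 gives the upper bound. ∎

### A.3 Proof of Theorem 3

Let $\delta=n^{-1/(2\beta+d)}$. Section B.4 places a root in a box of side $D_J$, where $K_J^{1/d}\le D_J\le2K_J^{1/d}$. Condition 3 gives $\delta D_J\le1/2$. We can therefore place $R=\lfloor(2\delta D_J)^{-1}\rfloor^d$ roots in $[0,1/\delta]^d$ at mutual distance at least $D_J$. Note that
$$R\le n\qquad\text{and}\qquad RK_J\ge(8\delta)^{-d}. \tag{A.3}$$

To define $\Pi_i$, give every root the symbol $i$ and generate the states independently. Let $\xi$ be the function in Lemma 6, and set
$$p(x)=p_0(x)+c_L\,\delta^\beta\xi(x/\delta).$$
By Lemma 6(a), we can choose $c_L\in(0,1]$, depending only on $d,\beta,L$, so that $\|p-p_0\|_{C^\beta}\le\min(L/2,1/4)$. Then $p\in\mathcal P$.

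By scaling, $W_1(p,p_0)=c_L\delta^{\beta+d+1}\|\xi\|_*$. Lemma 6 uses $\tau=1/A$ and $\kappa=\alpha_J/(4A^2)$. Its parts (b) and (c), together with (A.3), show that the two priors are separated by
$$c_L\delta^{\beta+d+1}\kappa\tau\alpha_JRK_J/2\ \ge\ c\,\alpha_J^2A^{-3}\varepsilon_n .$$

Next, suppose that we observe a Poisson process with intensity $2np$. Given the states, its restrictions to the rescaled leaf boxes and to their complement are independent. The law on the complement is fixed. The law on a leaf box depends only on the symbol of that leaf.

For intensities $\nu,\nu'$, the Kullback–Leibler divergence between the Poisson laws is at most $\int(\nu-\nu')^2/\nu'$. By (A.9) and $p\ge1/2$, the divergence between the laws for two symbols of a leaf is therefore at most
$$Cn\delta^{2\beta+d}\kappa^2h_0^{-d}=C\kappa^2h_0^{-d},\qquad h_0=1/(32N_0).$$
By Pinsker's inequality, the minimum of these $q_0$ laws has mass at least $1-\kappa M_1^C$.

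Since $\Theta_1\le M_1$, Condition 1 gives $A\ge M_1^{C_0-1}$. Hence $\kappa M_1^C\le1/A=\ell_0$. Lemma 4 now bounds the total variation distance between the two Poisson mixtures by $R\ell_J\le1/n$.

The number of points is independent of $p$ and is at least $n$ with probability at least $1/2$. On that event, a random subsample of size $n$ is i.i.d. from $p$. The total variation distance for $n$ observations is thus at most $2/n$. ∎

## B Some key lemmas and their proofs

A *flow* is a nonnegative function $\pi$ on edges. Its divergence at $v$ is $\sum_{v'}\{\pi(v,v')-\pi(v',v)\}$, its mass is $\sum\pi$, and its cost is $\sum\pi\lambda$.

### B.1 Lemma 2 and its proof

**Lemma 2.** *Consider a block of level $j\ge1$ and a word $c$. There is a flow on its edges with divergence $I_{j-1}\omega_{c_a}$ on the port of each child of type $(a,w,r)$, and $-I_j\omega_{y(c)}$ on its own port. Its mass is at most $K_j/\Lambda_{j-1}$, and its cost is at most $K_j(\alpha_{j-1}-\alpha_j+5/k_j)$.*

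*Proof.* We drop the subscript $j$ from $\mathcal C,\theta,k,m$ and write $y=y(c)$. The lengths (3) satisfy the triangle inequality. Hence there is an optimal flow in which no node both sends and receives. Its mass is half the $\ell_1$ norm of its divergence, which is at most $N_jI_{j-1}\le K_j/\Lambda_{j-1}$.

Divide the divergence by $N_jI_{j-1}$ and the lengths by $\Lambda_{j-1}$. The product of these factors is $\alpha_{j-1}K_j$, and $\alpha_{j-1}\theta=\alpha_{j-1}-\alpha_j$. By linear programming duality, it suffices to prove that
$$\frac1{N_j}\sum_{\text{children}}\langle\omega_{c_a},F\rangle\le\frac{1-\theta}{m}\langle\omega_y,F\rangle+\theta+\frac5k \tag{A.4}$$
whenever $F(v)-F(v')\le\max_{c'}\{P(v)_{c'}-P(v')_{c'}\}_+$ for all nodes $v,v'$.

Extend $F$ to $\zeta\in\mathbb R^{\mathcal C}$ by
$$F(\zeta)=\min_v\Big[F(v)+\max_{c'}\{\zeta_{c'}-P(v)_{c'}\}_+\Big].$$
Then $F(P(v))=F(v)$ and $F(\zeta)-F(\zeta')\le\max_{c'}(\zeta_{c'}-\zeta'_{c'})_+$. In particular, $F$ is nondecreasing. For every $S\subset\mathcal C$, the increment $\partial_SF(\zeta):=F(\zeta+\mathbb 1_S)-F(\zeta)$ lies in $[0,1]$.

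Let $(a,w,r)$ be a uniform type and set $Z=(w_{c'}+r_{y(c')})_{c'}$. Shifting $Z$ by an independent integer vector with entries in $[0,k]$ changes its law in total variation by at most $\epsilon:=|\mathcal C|k/m$. Note that $|\mathcal C|\epsilon\le1/k$.

Define the nonnegative measure $\mu$ on $\mathcal C$ by $\mu(c')=\mathbb E\,\partial_{\{c'\}}F(Z)$. Adding the coordinates of $S$ one at a time gives
$$|\mathbb E\,\partial_SF(Z)-\mu(S)|\le1/k,\qquad\text{and hence}\qquad\mu(\mathcal C)\le1+1/k.$$

Let $S_a=\{c':c'_a=c_a\}$. By (1) and (2), the left side of (A.4) equals $\mathbb E\,\partial_{S_a}F\big(Z+(U_{c'_a})_{c'}\big)$. Since $a$ and $U$ are independent of $Z$, this is at most $\mathbb E\,\mu(S_a)+2/k$. Each $c'\ne c$ belongs to $S_a$ with probability at most $\theta$. The left side of (A.4) is therefore at most
$$(1-\theta)\mu(c)+\theta\mu(\mathcal C)+2/k\le(1-\theta)\mu(c)+\theta+3/k. \tag{A.5}$$

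Now let $S=\{c':y(c')=y\}$. Adding $\mathbb 1_S$ to $Z$ amounts to increasing $r_y$ by one. By monotonicity and telescoping over $r_y$,
$$\mu(c)\le\mathbb E\,\partial_SF(Z)=\frac1{km}\mathbb E\{F(Z^+)-F(Z^-)\},$$
where $Z^+$ and $Z^-$ are obtained by replacing $r_y$ with $km$ and $0$.

Let $z^+$ and $z^-$ be the terminals of the block obtained from $\lfloor r/m\rfloor$ by replacing coordinate $y$ with $k$ and $0$. The entries of $Z^\pm-P(z^\pm)$ lie in $[0,2m]$. Hence
$$\mu(c)\le\frac1{km}\mathbb E\{F(z^+)+2m-F(z^-)\}=\frac1m\langle\omega_y,F\rangle+\frac2k .$$
Combining this with (A.5) proves (A.4). ∎

### B.2 Lemma 3 and its proof

**Lemma 3.** *Fix a state of a root, with charge $\sigma$.*

*(a) If the root symbol is 0, the sum over all blocks of the flows in Lemma 2 has divergence $\sigma$. Under Condition 2, its cost is at most $K_J(1-3\alpha_J/4)$.*

*(b) If the root symbol is 1, there is a function $\varphi$ on the terminals, with values in $[0,V_J]$, such that $\langle\sigma,\varphi\rangle=K_J$ and $\varphi(v)-\varphi(v')\le\lambda(v,v')$ on every edge. Its oscillation over a block of level $j$ and its descendants is at most $V_j$.*

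*Proof.* For (a), the divergences cancel at all intermediate ports. There are $K_J/K_j$ blocks of level $j$, so the total cost is at most $K_J(1-\alpha_J+5\sum_jk_j^{-1})$.

For (b), we define $\varphi$ downward. On the port of a block of level $j$ with symbol $y$, it will have the form $o+\Lambda_jz_y$ for some offset $o$. We start with $o=0$ at the root. If the block draws the word $c$, we set
$$\varphi(v)=o+\Lambda_{j-1}P(v)_c$$
on all its nodes. By (2), this agrees with the values on its own port and has the required form on each child's port. The edge inequalities follow from (3).

A child's offset lies in $[o,o+3k_j\Lambda_j]$, and $V_{j-1}\le3k_j\Lambda_j$. By induction, all values in the block and its descendants lie in $[o,o+V_j]$.

Finally, each leaf contributes 1 to $\langle\sigma,\varphi\rangle$. The root contributes 0, because $\omega_0$ annihilates the function $z\mapsto z_1$. ∎

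### B.3 Lemma 4 and its proof

Suppose that, given the state, the leaves emit independent observations, each with a law determined by the leaf and its symbol. For a given block, let $Q_y$ be the joint law of its leaves' observations when its symbol is $y$. We call the block *$\ell$-private* if some measure $Q_*\ge0$ of mass at least $1-\ell$ satisfies $Q_*\le Q_y$ for all $y$. This implies that the laws $Q_y$ are within total variation distance $\ell$ of each other.

**Lemma 4.** *If all leaves are $\ell_0$-private, then all blocks of level $j$ are $\ell_j$-private.*

*Proof.* We use induction and may assume that $\ell_{j-1}<1$. After scaling down $Q_*$ if necessary, write the law for each child as $Q_*+\widetilde Q_y$, where $\widetilde Q_y\ge0$ has mass exactly $\ell_{j-1}$. Given the parent's word, expand the product of these $N_j$ sums.

The term with no factor $\widetilde Q$ does not depend on the word, and has mass at least $1-N_j\ell_{j-1}$. This settles the copy levels.

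At a sharing level, a term with exactly one factor $\widetilde Q$ depends on a single entry $c_a$. This entry is uniform, so the average of the term over the word does not depend on the parent's symbol. The remaining terms have total mass at most $\binom{N_j}2\ell_{j-1}^2\le\ell_j$. ∎

### B.4 Lemma 5 and its proof

We now place the network in $\mathbb R^d$. Let $D_0=1$ and $h_0=1/(32N_0)$. For $j\ge1$, put
$$\Gamma_j=N_{j-1}N_j,\quad \gamma_j=2^{10}\Gamma_j^2,\quad h_j=\frac{D_{j-1}}{\Gamma_j\gamma_j},\quad D_j=s_j(D_{j-1}+\gamma_jh_j),\quad \underline h_j=\min(h_{j-1},h_j).$$
We have $D_j=s_jD_{j-1}(1+1/\Gamma_j)$ and $\Gamma_j\ge k_j$. Thus, under Condition 2,
$$K_j^{1/d}\le D_j\le2K_j^{1/d}\qquad\text{and}\qquad M_j^{-C}D_j\le h_{j-1},h_j\le D_j . \tag{A.6}$$

Each block of level $j$ will occupy a translate of $[0,D_j]^d$, called its *box*. The boxes of its children are disjoint and lie inside it. The block also *owns* some small axis-parallel cubes of side $h_j$ in its box. Each cube has a sign and a label, and the label is a terminal of the block or of one of its children. All cubes have disjoint interiors.

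Certain pairs of cubes are designated as *joints*. The two cubes of a joint have the same label and opposite signs. They touch along faces whose centers differ by at most $1/100$ of the smaller side. Each face is used by at most one joint.

**Lemma 5.** *Assume that $\tau>0$ and $\tau V_j\le\underline h_j/100$ for all $1\le j\le J$. Then there is an arrangement, independent of the state, with the following properties.*

*(a) For each terminal $v$ of its own port, a block owns a positive* exit cube *$b(v)$ with label $v$.*

*(b) For each edge $(v,v')$, a block of level $j$ owns a* valve. *This is a positive cube $b$ labeled $v$ together with the negative cube $b'=b+\{h_j+\tau\lambda(v,v')\}e_1$ labeled $v'$. Their only joints are on the faces pointing away from each other. Chains of joints connect $b(v)$ to $b$ and $b'$ to $b(v')$, using only cubes owned by the block and exit cubes of its children.*

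*(c) Two cubes with different labels that do not form a valve lie in a common box of some level $j\ge1$ and are at distance at least $\underline h_j/2$.*

*Proof.* We maintain two properties by induction, in coordinates where the box is $[0,D_j]^d$. First, the $i$th exit cube has a face centered at
$$(D_j,\ iD_j/(2N_j),\ D_j/2,\dots,D_j/2). \tag{A.7}$$
Second, all other cubes are at distance at least $h_j$ from the boundary of the box. A leaf owns only its exit cubes, which are at least $h_0$ apart.

For $j\ge1$, measure lengths in units of $h_j$ and drop the subscript $j$. We use the lattice cubes
$$[i_1,i_1+1]\times\prod_{l=2}^d[i_l-\tfrac12,i_l+\tfrac12],$$
with positive sign when $\sum_li_l$ is odd. Call $i_1$ the *layer* and $(i_2,\dots,i_d)$ the *site* of the cube. A *row* is a string of consecutive cubes with the same site.

Place the children, whose boxes have side $\Gamma\gamma$, in an $s\times\dots\times s$ array. Leave gaps of width $\gamma$ between them and a margin of $\gamma/2$. Each plane of children orthogonal to $e_1$ is then followed by a free slab of $\gamma/2$ layers. The block has at most $2\Gamma$ nodes and $4\Gamma^2$ edges. We insert four kinds of rows.

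1. The $i$th node gets a *main row* at site $(16i,16,\dots,16)$. It runs through the box and stops two layers short of each end.
2. Each exit cube of a child is continued, with the same label, by a row through the first quarter of the following slab.
3. Each terminal of the block gets a row through the last quarter of the last slab, ending at its point (A.7). The final cube is its exit cube.
4. Each edge $(v,v')$ gets a row of six cubes at site $(16(2\Gamma+1),16,\dots,16)$. Its first three cubes are labeled $v$, its last three are labeled $v'$, and its third cube is positive. These rows lie in the middle half of the last slab, at least six layers away from each other and from the ends of that half.

All these sites belong to $16\mathbb Z^{d-1}$. Rows of kinds 1 and 4 have $i_3=16$, so they stay away from the children and from rows of kinds 2 and 3. By parity, exit cubes are positive and the first cube of each row of kind 2 is negative. By (A.7), that first cube is centered on the face of the child's exit cube.

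Next, we connect each row of kind 2 or 3 to the main row with the same label. We do the same for the first and last cubes of each row of kind 4. Each connection is a path of cubes carrying that label and lying in a layer of its own. We choose these layers at least five apart, and at least five away from the children and from the ends of the box. There is room because $\gamma=2^{10}\Gamma^2$.

To connect sites $i$ and $i'$, move from $i$ by $8e_2$ and then by $8e_3$. Change one coordinate at a time to reach $i'+8e_2+8e_3$, move back to $i'$, and erase any loops. This path stays at maximum-norm distance at least 8 from all other points of $16\mathbb Z^{d-1}$. Here we use $d\ge3$.

Finally, slide the last three cubes of each row of kind 4 along $e_1$ by $\tau\lambda(v,v')/h_j\le1/100$. Its third and fourth cubes form the valve. All other consecutive cubes in rows and paths form joints, as does each child's exit cube with its continuation. This proves (a) and (b), and preserves the two inductive properties.

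For (c), two cubes in the same child are covered by induction, and cubes in different children are at least $h_j$ apart. Two newly inserted cubes with different labels are at least $h_j/2$ apart unless they form a valve.

A new cube is within distance less than $h_j$ of a child's box only if it starts a row of kind 2. In that case, it is at least $h_{j-1}$ from the non-exit cubes in that box. It is also at least $h_j$ from the child's other exit cubes, since their spacing in (A.7) is at least $16\max(h_{j-1},h_j)$. ∎

### B.5 Lemma 6 and its proof

We first fix a template. Let $\phi$ be smooth, even, and convex, with $\phi=0$ on $[-\frac14,\frac14]$ and $\phi(\frac12)=1$. The convex body $\Omega=\{x:\sum_l\phi(x_l)\le1\}$ lies in $[-\frac12,\frac12]^d$ and has a smooth boundary. This boundary contains the central part, of side $\frac12$, of each face of the cube.

Let $\psi(x)=\operatorname{dist}(x,\Omega^c)$. By the tubular neighborhood theorem, there is $\eta\in(0,1/100)$ with the following properties.

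* On $\{0<\psi<5\eta\}$, the function $\psi$ is smooth and $|\nabla\psi|=1$.
* Behind the central part of a face, up to depth $5\eta$, the function $\psi$ equals the distance to that face.
* The *shell* $\{2\eta<\psi<3\eta\}$ is a smooth connected domain.

Fix a smooth probability density $\chi$ supported in the shell. For a cube $b$ with center $x_b$ and side $h$, write
$$\psi_b(x)=h\,\psi\big((x-x_b)/h\big),\qquad \chi_b(x)=h^{-d}\chi\big((x-x_b)/h\big).$$

Now set $\tau=1/A$ and $\kappa=\alpha_J/(4A^2)$. For $C_0$ large enough, Condition 1 and (A.6) give
$$\tau V_j\le\frac{6M_jK_j^{1/d}}{A\Theta_j}\le6M_j^{1-C_0}D_j\le\eta\,\underline h_j . \tag{A.8}$$
Hence Lemma 5 applies.

**Lemma 6.** *Assume Conditions 1 and 2, and place $R$ root boxes at mutual distance at least $D_J$. There are a number $w_0$ and a smooth function $\xi_0$, supported in these boxes and independent of the states, such that*
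$$\xi=\xi_0+\kappa\sum_{\text{leaves}}\ \sum_{v\text{ in the leaf}}\omega_{y(\text{leaf})}(v)\,\chi_{b(v)} \tag{A.9}$$
*has integral zero and satisfies the following.*

*(a) $\|\delta^\beta\xi(\cdot/\delta)\|_{C^\beta}\le C$ whenever $0<\delta\le1/D_J$.*

*(b) If all root symbols are 1, then $\|\xi\|_*\ge w_0+\kappa\tau RK_J$.*

*(c) If all root symbols are 0, then $\|\xi\|_*\le w_0+\kappa\tau RK_J(1-\alpha_J/2)$.*

*Proof.* Let $f_0=\sum_b\operatorname{sign}(b)\psi_b$. For points $x\in b$ and $x'\in b'$ in distinct cubes, following the segment between them gives
$$|x-x'|\ge\psi_b(x)+\operatorname{dist}(b,b')+\psi_{b'}(x'). \tag{A.10}$$
In particular, $f_0$ is 1-Lipschitz.

Consider a joint between cubes of sides $h\le H$. Take the prism normal to their touching faces, centered on the smaller face, with cross-section of side $h/4$. Let it reach depths $4\eta h$ and $4\eta H$ in the two cubes. Since the signs are opposite, $f_0$ is affine with unit gradient on this prism. Its *core* is the concentric prism with cross-section of side $h/8$ and depths $3\eta h$ and $3\eta H$.

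We define a weight $\varrho\ge0$ as a sum of smooth cutoffs.

* For each cube $b$ of side $h$, take a cutoff supported in $\{\eta h\le\psi_b\le4\eta h\}$ and equal to $h^{\beta+1}$ on the shell of $b$.
* For each joint with smaller side $h$, take a cutoff supported in its prism and equal to $h^{\beta+1}$ on the core.

These can be chosen with derivatives of order $l$ bounded by $Ch^{\beta+1-l}$ for $l\le\lceil\beta\rceil+1$. On the support of $\varrho$, the function $f_0$ is smooth and $|\nabla f_0|=1$.

With $\sigma$ denoting the sum of the charges (4) over the roots, set
$$\xi=-\operatorname{div}(\varrho\nabla f_0)+\kappa\sum_v\sigma(v)\chi_{b(v)},\qquad w_0=\int\varrho .$$
This function has the form (A.9) and integral zero. The exit cubes of a port have the same size and sign, and $\sigma$ sums to zero on each port. Therefore
$$\sum_v\sigma(v)\int f_0\,\chi_{b(v)}=0. \tag{A.11}$$

**Proof of (a).** We claim that each summand of $\xi$ at scale $h$ has derivatives of order $l\le\lceil\beta\rceil$ bounded by $Ch^{\beta-l}$. For the summands coming from the cutoffs, this follows by scaling.

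For the leaf charges, it follows from $\kappa h_0^{-d-\beta}\le M_1^C/A\le1$. For the root charges, (A.6), Condition 1, and $\Theta_J\le\Lambda_J^2$ give
$$\kappa I_Jh_J^{-d-\beta}\le\kappa M_J^C/\Lambda_J\le\kappa A^{1/2}\le1 .$$

After rescaling, the bounds become $C(\delta h)^{\beta-l}$ with $\delta h\le1$. By interpolation, each rescaled summand has Hölder norm at most $C$. Every point belongs to at most $C$ supports, so evaluating the sum or its derivatives at any two points involves only boundedly many summands. This proves (a).

**Proof of (b).** Let $\varphi$ be given by Lemma 3(b) in each root. On the support of $\varrho$, which contains that of $\xi$, define $f=f_0+\tau\varphi(v)$ in the cubes labeled $v$. We show that $f$ is 1-Lipschitz on this set.

For cubes with the same label, this follows from the Lipschitz property of $f_0$.

For cubes with different labels that do not form a valve, Lemmas 3(b) and 5(c) and (A.8) show that the values of $\tau\varphi$ differ by at most the distance between the cubes. The same holds in different roots, since $\tau V_J\le D_J$. The claim then follows from (A.10).

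It remains to consider $x\in b$ and $x'\in b'$ in the valve of an edge $(v,v')$ of level $j$. By (A.10),
$$f(x)-f(x')\le\psi_b(x)+\psi_{b'}(x')+\tau\lambda(v,v')\le|x-x'|.$$
In the other direction, the support of $\varrho$ stays at least $\eta h_j$ away from the two facing faces. Thus, by (A.8),
$$f(x')-f(x)\le\tau V_j\le\eta h_j\le|x-x'|.$$

Extend $f$ to a 1-Lipschitz function on $\mathbb R^d$. The difference $f-f_0$ is constant on the support of each cutoff. Integrating by parts and using (A.11), we obtain
$$\int f\xi=\int\varrho+\kappa\tau\langle\sigma,\varphi\rangle=w_0+\kappa\tau RK_J .$$

**Proof of (c).** Let $F$ be any 1-Lipschitz function. Put $g=F-f_0$ and $\bar g(b)=\int g\chi_b$. Almost everywhere on the support of $\varrho$, we have $|\nabla g|^2\le2-2\nabla F\cdot\nabla f_0$. Together with (A.11), this gives
$$\int F\xi\le w_0-\frac12\int\varrho|\nabla g|^2+\kappa\sum_v\sigma(v)\,\bar g(b(v)). \tag{A.12}$$

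We first consider a joint between cubes $b,b'$ of sides $h\le H$, and show that
$$|\bar g(b)-\bar g(b')|\le CHh^{-(d+\beta+1)/2}\Big(\int_{b\cup b'}\varrho|\nabla g|^2\Big)^{1/2}. \tag{A.13}$$
Let $\vartheta$ be the uniform density on the part of the core in $b$ at depths between $2\eta h$ and $3\eta h$. Let $\vartheta'$ be a translate of it along the core that lies in the shell of $b'$.

The four densities $\chi_b,\vartheta,\vartheta',\chi_{b'}$ have $L_2$ norms at most $Ch^{-d/2}$. The Poincaré inequality on the shells bounds $|\int g(\chi_b-\vartheta)|$ and $|\int g(\vartheta'-\chi_{b'})|$ by $CHh^{-d/2}\|\nabla g\|_2$, with the norm taken over the corresponding shell. Integration along the core gives the same bound for $|\int g(\vartheta-\vartheta')|$, with the norm taken over the core. Since $\varrho\ge h^{\beta+1}$ on these sets, (A.13) follows.

Next, consider the valve $(b,b')$ of an edge $(v,v')$, with side $h$. Choose $\vartheta$ in the same way behind the face of $b$ that points toward $b'$. Let $\vartheta'$ be its translate by $te_1$, where $t=5\eta h+\tau\lambda(v,v')$. Then $\vartheta'$ lies in the shell of $b'$.

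For $x$ in the support of $\vartheta$, we have $f_0(x)-f_0(x+te_1)=5\eta h$ and $F(x)-F(x+te_1)\le t$. Hence $\int g(\vartheta-\vartheta')\le\tau\lambda(v,v')$. By the Poincaré inequality again, $\bar g(b)-\bar g(b')$ is at most $\tau\lambda(v,v')$ plus the right side of (A.13) with $H=h$.

For a block $\mathfrak B$ of level $j\ge1$, let $E_{\mathfrak B}$ be the integral of $\varrho|\nabla g|^2$ over the cubes it owns and the exit cubes of its children. By (A.6), there are at most $M_j^C$ such cubes. Summing the preceding bounds along the chains in Lemma 5(b), we find that every edge of $\mathfrak B$ satisfies
$$\bar g(b(v))-\bar g(b(v'))\le\tau\lambda(v,v')+M_j^CD_j^{(1-d-\beta)/2}E_{\mathfrak B}^{1/2}.$$

Multiply this inequality by the flow in Lemma 3(a) and sum over all edges. The flow in $\mathfrak B$ has mass at most $K_j/\Lambda_{j-1}\le M_jK_j/\Lambda_j$. Each cube contributes to at most two of the $E_{\mathfrak B}$. Thus (A.12) yields
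$$\int F\xi\le w_0+\kappa\tau RK_J\Big(1-\frac{3\alpha_J}4\Big)+\sum_{\mathfrak B}\Big\{\kappa M_j^C\frac{K_j}{\Lambda_j}D_j^{(1-d-\beta)/2}E_{\mathfrak B}^{1/2}-\frac{E_{\mathfrak B}}4\Big\}.$$

Maximize each term in braces over $E_{\mathfrak B}\ge0$ and use $D_j\ge K_j^{1/d}$. The term is then at most
$$\kappa^2M_j^CK_j\,\frac{K_j^{(1-\beta)/d}}{\Lambda_j^2}\le\frac{\kappa^2M_j^CK_j}{\Theta_j}\le\frac{\kappa^2AK_j}{k_j},$$
where the last step uses Condition 1 with $C_0\ge C+1$.

There are $RK_J/K_j$ blocks of level $j$. By Condition 2, the sum of all these terms is at most $\kappa^2ARK_J=\kappa\tau RK_J\alpha_J/4$. Taking the supremum over $F$ proves (c). ∎
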